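\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kc}{\kappa_{\mathrm{cl}}}
\newcommand{\kq}{\kappa_{\mathrm{qu}}}

\title{Repeated Storage Enforcement with Classical and Quantum Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a user must remember in order to audit a remote server many times. Husain, Ko, Rudra and Uurtamo showed that about $\log k$ bits let a user check once, with no cryptographic assumptions, that a server keeps almost $C(x)$ bits for a $k$-bit file $x$, where $C$ is plain Kolmogorov complexity. In their protocol every further audit needs another stored hash. We determine the cost of $t$ audits, including the leading constant.

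Suppose that each audit exchanges $c$ classical bits, that an honest server is never rejected, and that a classical server which keeps too little passes with probability at most a constant $\eps$. When $c\gg\log k$, $ct\ll k$ and $t\log\frac{k}{ct}\gg\log k$, the optimal user storage for uniform protocols is
\[
(1-\eps+o(1))\,t\log\frac{k}{ct}\ \text{ bits},\qquad\text{or}\qquad
\Big(\frac{1-\sqrt\eps}{1+\sqrt\eps}+o(1)\Big)\,t\log\frac{k}{ct}\ \text{ qubits}
\]
if the user's memory is quantum. The lower bounds allow any number of rounds, a user who rewrites her memory, and arbitrary classical tags at the server. The quantum constant comes from the Schwarz lemma at the boundary of the unit disk, and the matching protocol imitates the extremal function of that lemma.
\end{abstract}

\section{Introduction}

A user sends a string $x\in\{0,1\}^k$ to a server and keeps a small private memory. Later she audits the server, which has unlimited computational power and would like to save space. Husain, Ko, Rudra and Uurtamo~\cite{HKRU11,HKRU12} gave an audit that forces the server to keep $C(x)-O(\log k)$ bits. The user remembers one random coordinate $(\beta,H(x)_\beta)$ of a list-decodable encoding $H(x)$, and asks the server for that coordinate.

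Asking the question reveals it. Thus, as those authors point out, their number of audits is proportional to the user's storage: for a constant error $\eps$, running $t$ audits takes about $t\log k$ bits. We ask the following question.
\begin{quote}
\emph{How much of the user's memory does one audit have to use up?}
\end{quote}

A user has many ways of trying to pay less than $\log k$. She can hide the real question among decoys and ask it again later. She can interact with the server, use verified answers to make new secrets, or leave authentication tags with it. She can also keep a quantum memory, such as a stock of quantum fingerprints~\cite{BCWW01}.

It is known that the memory eventually runs out. Naor and Rothblum~\cite{NR09} showed that an adversary can learn enough about a classical checker with $m$ private bits by watching $O(m)$ checks. Qian and Zhandry~\cite{QZ26} showed that an eavesdropper on classical messages can eventually impersonate even a party whose secret is quantum. The bound of~\cite{NR09} charges a constant number of bits per check, against the $\log k$ that the protocol pays. To our knowledge the order of the true cost was not known in either setting. Appendix~\ref{app:tables} compares the earlier work in more detail.

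We find the cost up to a factor $1+o(1)$, in the range given in Corollary~\ref{cor:price}. With $c$ bits of communication per audit and $t\ll k/c$ audits, it is $\log\frac{k}{ct}$ times
\[
\kc(\eps)=1-\eps\quad\text{for a classical user},\qquad
\kq(\eps)=\frac{1-\sqrt\eps}{1+\sqrt\eps}\quad\text{for a quantum user}.
\]
For example, at $\eps=1/4$ the two constants are $3/4$ and $1/3$. In general quantum memory saves a factor $(1+\sqrt\eps)^2$, which lies between $1$ and $4$. Both constants tend to $1$ as $\eps\to0$. So when $ct=k^{o(1)}$ and the error is small, none of the ideas above improves appreciably on storing one hash per audit.

Throughout, $\eps$ is a constant, the server and all messages are classical, and the honest server is never rejected (we relax the last condition only in Remark~\ref{rem:alarm} and Section~\ref{sec:mc}). Our protocols enforce $C(x)-O(\log k)$ bits, and the honest server stores only $x$. We count the memory that the user retains between audits. We make no claim about the running time of the quantum user or of the attacking server.

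\paragraph{Our techniques:} The classical protocol uses two simple savings. The user forgets the order of her questions, and in about an $\eps$ fraction of the audits she bluffs, asking a question whose answer she cannot check.

For the lower bound, the server keeps a guess $\sigma$ about the user's memory. The guess has a short description, and its quality is measured by a cross-entropy that starts at $m$ and stays nonnegative. Learning from honest runs is the idea of~\cite{NR09}. Replacing a random or quantum message by a short deterministic record goes back to~\cite{BK97,Aar05,GRW08}, and we correct guesses by matrix multiplicative weights~\cite{TRW05,ACHKN18}. To gain the logarithmic factor, we let the server make corrections that are worth only about $2^{-u}$ each, where $u\approx\log\frac k{ct}$. It has room to record all of them. Once no such correction is left, there are two possibilities. Either the guess suffices to pass the next audit with probability $\eps$, or watching that audit lowers the cross-entropy by about $(1-\eps)u$.

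For a quantum user, the amount by which an audit lowers the cross-entropy has amplitudes in place of probabilities. We collect them into a polynomial $g$ that is bounded by $1$ on the unit disk, with $g(1)=1$ and $|g(0)|$ at most about $\sqrt\eps$. The average drop, in units of $u$, is $g'(1)$. The boundary Schwarz lemma (see~\cite{Oss00}) gives $g'(1)\ge\frac{1-|g(0)|}{1+|g(0)|}$.

Equality in that lemma holds for $\frac{a+z}{1+az}$, and our quantum protocol imitates this function with $a\approx\sqrt\eps$. Multiplication by $z$ stands for spending one fingerprint, and a wrong answer acts as the absorber in an interferometer, as in~\cite{EV93}. Feeding the amplitude through a reflection in many small slices is a device of Belovs and Yolcu~\cite{BY23}. Keeping a resource in a broad superposition of amounts, so that spending it preserves coherence, is familiar from~\cite{Abe14}.

\paragraph{Another application:} Van Dam and Yuan~\cite{DY09} gave an online memory checker with logarithmic quantum memory that makes quantum queries. They conjectured that no efficient checker exists if the queries are classical. Our attack proves $m(c+\log k)=\Omega(k)$ for such checkers, when the error is at most $1/5$ and the adversary sees the checker's outputs (Corollary~\ref{cor:mc}).

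\section{Preliminaries}

We write $\log$ for the logarithm to base $2$ and assume $k\ge2$. Hidden constants may depend on $\eps$ and on the accuracy parameters $\eta$ and $\delta$. For $s\ge0$ let
\[
\kc(s)=\max\{0,1-s\},\qquad \kq(s)=\max\Big\{0,\frac{1-\sqrt s}{1+\sqrt s}\Big\}.
\]
Both functions are continuous, convex and nonincreasing.

\subsection{Verification Protocol}

\begin{definition}
A {\em $t$-audit protocol} with {\em resource bound} $(m,c)$ consists of a pre-processing step and $t$ audits. In the pre-processing step the user $U$ reads $x\in\{0,1\}^k$ and sends the server a classical string, which may be random and correlated with her memory. An audit is a conversation of at most $c$ classical bits, in any number of rounds, whose last bit is $U$'s verdict. The user has fresh private coins and finite scratch space, knows the number of the current audit, and may rewrite her memory. Outside these steps she retains at most $m$ bits (a {\em classical user}) or $m$ qubits (a {\em quantum user}). The honest server is accepted in every audit with probability $1$.
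\end{definition}

We take the honest server to be deterministic, since its coins can be included in the string it receives. Probabilities and amplitudes are algebraic numbers. We write $d$ for the length of a self-delimiting description of the user's audit algorithm, parameters included. For a uniform family with $m,c,t\le\mathrm{poly}(k)$, such as ours, $d=O(\log k)$.

A cheating server knows $x$ and at first behaves arbitrarily. Just before an audit of its choice it \emph{compresses}: it replaces everything it knows by a string $y$. This string is a program for the reference universal machine, and it computes the server's next message from the transcript of the current audit. As in~\cite{HKRU11} the program must halt. We count the response algorithm as part of $y$, since otherwise $x$ could be hidden in it.

\begin{definition}
A protocol has {\em verification guarantee} $(\eps,f)$ if for every $x$ and every cheating server the following event has probability at most $\eps$: the server compresses to a string with $|y|<f(x)$, and every audit up to and including the one it then faces is accepted.
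\end{definition}

\subsection{List Decodability and Hashing}

For a rational constant $\delta\in(0,1)$ and an integer $w\le k$, let $H_{w,\delta}$ be the Reed--Solomon code over $\F_{2^w}$ with dimension $k'=\lceil k/w\rceil$ and block length $n=\lceil2k'/\delta^2\rceil$. It exists when $n\le 2^w$. Two codewords agree in at most $\delta^2n/2$ positions. By the Johnson bound (cf.~\cite{Gur04}), at most $2/\delta$ codewords agree with any given word in $\delta n$ or more positions.

For every constant $\delta>0$ there is a random hash function $\phi:\F_{2^w}\to\Gamma$, with $|\Gamma|=O(1)$ and a key of $O(\log w)$ bits, under which any two distinct inputs collide with probability at most $\delta$. One takes a random coordinate of a constant-rate code of relative distance $1-\delta$ over a constant-size alphabet.

A \emph{token} is a pair $(\beta,\phi(H(x)_\beta))$. Tokens lie in a set of size $D=n|\Gamma|$, and there are $\binom{D+M}{M}$ multisets of at most $M$ elements of this set. If $D=O(k/c)$, $t\le k/c$ and $\Omega(t)\le M\le\mu t+O(1)$ for a constant $\mu$, then
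\begin{equation}\label{eq:count}
\log\binom{D+M}{M}\le M\log\big(e(1+D/M)\big)\le\mu t\log\frac k{ct}+O(t+\log k).
\end{equation}

\subsection{Plain Kolmogorov Complexity}

We write $C(x)$ for the length of a shortest program that outputs $x$. The next lemma is the argument of~\cite[Theorem~1]{HKRU11}.

\begin{lemma}\label{lem:kolm}
Let $H=H_{w,\delta}$. Suppose that a program $y$, after $O(1)$ given earlier challenges from $[n]$, answers the next challenge $\beta$ with $H(x)_\beta$ for at least $\delta n$ values of $\beta$. Then $C(x)\le|y|+O(\log k)$.
\end{lemma}

\begin{proof}
From $y$, the parameters and the earlier challenges, compute all $n$ answers. List the at most $2/\delta$ messages whose codewords agree with these answers in at least $\delta n$ positions. Then $x$ is specified by its index in the list. Everything except $y$ has a self-delimiting description of $O(\log k)$ bits.
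\end{proof}

\section{Classical User Result}

\subsection{Bluffing and Forgetting the Order}

\begin{theorem}\label{thm:cl-up}
For every $\eps\in(0,1)$ and $\eta>0$ there is a constant $b$ such that the following holds whenever $c\ge b\log k$ and $1\le t\le k/c$. There is a $t$-audit protocol with a classical user, verification guarantee $(\eps,C(x)-b\log k)$ and resource bound $(m,c)$, where
\[
m\le(\kc(\eps)+\eta)\,t\log\frac k{ct}+b(t+\log k).
\]
Each audit has one challenge, and the honest server stores only $x$.
\end{theorem}

\begin{proof}
By decreasing $\eps$ slightly and halving $\eta$, we may assume that $\eps$ is rational. Take a rational $\delta<\min\{\eps/3,\eta/4\}$. Put $p=1-\eps+3\delta$, $M=\lceil pt+\sqrt{t/\delta}\,\rceil$ and $H=H_{w,\delta}$ with $w=\lfloor c/2\rfloor$. The pre-processing step is as follows.
\begin{enumerate}
\item Choose and store $\phi$, with collision probability at most $\delta$.
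\item Draw $M$ independent uniform positions in $[n]$ and store their tokens as a multiset. Send $x$ to the server.
\end{enumerate}
In each audit $U$ does the following.
\begin{enumerate}
\item Toss a coin that shows heads with probability $p$. If it shows heads and a token remains, remove a uniformly random token $(\beta,v)$. Otherwise draw a fresh uniform $\beta$.
\item Send $\beta$ and receive $s\in\F_{2^w}$. The honest answer is $H(x)_\beta$.
\item Reject if a token was removed and $\phi(s)\ne v$. Otherwise accept.
\end{enumerate}
For large $b$ the code exists and an audit uses $\lceil\log n\rceil+w+1\le c$ bits. Since $M\le(p+\delta)t+O(1)$, the storage bound follows from~\eqref{eq:count}.

We turn to the guarantee. The challenges are independent and uniform, and are jointly independent of $\phi$ and the coin tosses. Together with the server's coins, they determine what the server does as long as it is accepted. In particular they determine the audit $i$ at which it compresses, the string $y$, and the answer $s$ in that audit. By Lemma~\ref{lem:kolm}, the probability that $|y|<C(x)-b\log k$ and $s$ is correct is at most $\delta$.

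Now fix challenges and server's coins for which $s$ is wrong. The $i$th toss is tails with probability $1-p$. By Chebyshev's inequality, more than $M$ of the $t$ tosses are heads with probability at most $\delta$. The answer $s$ collides under $\phi$ with the correct answer with probability at most $\delta$. If none of these events occurs, then audit $i$ or an earlier one rejects. The total is $1-p+3\delta=\eps$.
\end{proof}

\subsection{Matching Lower Bound}

The attack below works for every $x$. The server needs no wrong answers beforehand and no adaptive choice of the moment to compress.

\begin{theorem}\label{thm:cl-low}
For every $\eps\in(0,1)$ and $0<\eta<\kc(\eps)$ there is a constant $b$ such that the following holds. Take any $t$-audit protocol with a classical user, resource bound $(m,c)$ and description length $d$, and any $\ell>0$ with
\[
m<(\kc(\eps)-\eta)\,t\log\frac{\ell}{ct}-bt .
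\]
Then for every $x$ there is a server that is honest until a uniformly random audit and, with probability greater than $\eps$, compresses to fewer than $\ell+d$ bits and passes that audit.
\end{theorem}

We use matrix notation so that the proof can be reused in Section~\ref{sec:qu-low}. All matrices are $2^m\times2^m$, and those that we compute with have algebraic entries. A \emph{state} is a positive semidefinite matrix of trace $1$. For a classical user every matrix will be diagonal, so a state is a distribution on her initial memory. For a state $\rho$ and a matrix $A\succeq0$ with $\tr(\rho A)>0$, put
\[
\rho|A=A^{1/2}\rho A^{1/2}/\tr(\rho A).
\]
For diagonal matrices this is Bayes' rule. We identify a deterministic server strategy $\pi$ for one audit with the set of transcripts consistent with it. A \emph{history} is a list of transcripts of earlier audits.

\begin{lemma}\label{lem:normal}
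From the description of the protocol and a history, one can compute a matrix $A_\tau\succeq0$ for each transcript $\tau$ of the next audit, so that the following hold.
\begin{itemize}
\item[(i)] $\sum_{\tau\in\pi}A_\tau\preceq I$ for every strategy $\pi$.
\item[(ii)] Let $\rho$ start as the user's initial state, given $x$ and the string she sent. After each audit replace $\rho$ by $\rho|A_\tau$, where $\tau$ is its transcript. Then under strategy $\pi$ the next transcript is $\tau\in\pi$ with probability $\tr(\rho A_\tau)$.
\end{itemize}
This holds for quantum users too. For a classical user the matrices are diagonal.
\end{lemma}

\begin{proof}
We maintain a completely positive, trace-nonincreasing map $\mathcal N$, depending only on the protocol and the history, such that the user's actual state is $\mathcal N(\rho)$. Initially $\mathcal N$ is the identity. The user's moves along $\tau$ form a completely positive map $\mathcal U_\tau$, and $\sum_{\tau\in\pi}\mathcal U_\tau$ preserves trace for every $\pi$. Let $V_j$ be Kraus operators of $\mathcal U_\tau\circ\mathcal N$ and set $A_\tau=\sum_jV_j^\dagger V_j$. This gives (i) and the probabilities in (ii).

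The next map has Kraus operators $V_jA_\tau^{-1/2}$, with the inverse taken on the support. It is trace-nonincreasing. Since each $V_j$ vanishes on the kernel of $A_\tau$, it sends $A_\tau^{1/2}\rho A_\tau^{1/2}$ to $\mathcal U_\tau(\mathcal N(\rho))$, as required. For a classical user each Kraus operator can be taken to have a single nonzero entry, and the construction preserves this form.
\end{proof}

Let $A_\pi$ be the sum of $A_\tau$ over the \emph{accepted} transcripts in $\pi$, so that $\pi$ passes with probability $\tr(\rho A_\pi)$. A \emph{guess} is a positive definite state $\sigma$. Our potential is the cross-entropy
\[
\Phi(\rho,\sigma)=-\tr(\rho\log\sigma)\ge0 .
\]
The next lemma is the usual multiplicative weights step.

\begin{lemma}\label{lem:mw}
From a guess $\sigma$, a matrix $0\preceq B\preceq I$ and rationals $\lambda\in[-1,1]$ and $\gamma>0$, one can compute a guess $\sigma'$ such that $\Phi(\rho,\sigma')\le\Phi(\rho,\sigma)-\gamma$ for every state $\rho$ with
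\begin{equation}\label{eq:useful}
\lambda\tr(\rho B)-(\lambda+\lambda^2)\tr(\sigma B)\ge\gamma .
\end{equation}
If $\sigma$ and $B$ are diagonal, so is $\sigma'$.
\end{lemma}

\begin{proof}
Let $\tilde\sigma=e^{\ln\sigma+\lambda B}/Z$, where $Z$ normalizes the trace. We use the Golden--Thompson inequality, $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for Hermitian $X$ and $Y$. Since $e^{\lambda B}\preceq I+(\lambda+\lambda^2)B$, it gives $\ln Z\le(\lambda+\lambda^2)\tr(\sigma B)$. Hence
\[
\Phi(\rho,\sigma)-\Phi(\rho,\tilde\sigma)=(\log e)\big(\lambda\tr(\rho B)-\ln Z\big)\ge1.4\gamma .
\]
Let $\sigma'$ be a rational approximation of $\tilde\sigma$, of trace $1$, with $\|\log\sigma'-\log\tilde\sigma\|\le0.4\gamma$.
\end{proof}

The following lemma measures what one audit gives away. It is the only place where we use that the user is classical.

\begin{lemma}\label{lem:cl}
Let all matrices be diagonal, let $\kappa=\kc$, and let $u\ge1$ be an integer. From $u$, a guess $\sigma$ and a nonzero $A\succeq0$, one can compute a guess $\sigma_A$ and matrices $T_{A,\theta}$, $0\le\theta<u$, with the following properties.
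\begin{itemize}
\item[(a)] $0\preceq T_{A,\theta}\preceq2^u\tr(\sigma A)\,I$ and $\tr(\sigma T_{A,\theta})\le\tr(\sigma A)$.
\item[(b)] Let nonzero matrices $A_\tau\succeq0$ satisfy $\sum_\tau A_\tau\preceq I$. Let $\rho$ be a state for which the numbers $p_\tau=\tr(\rho A_\tau)$ sum to $1$. If $\tr(\rho T_{A_\tau,\theta})\le r_\tau$ for all $\tau$ and $\theta$, then
\[
\Phi(\rho,\sigma)-\sum_{\tau:\,p_\tau>0}p_\tau\,\Phi(\rho|A_\tau,\sigma_{A_\tau})\ \ge\ u\,\kappa\Big(\sum_\tau r_\tau\Big)-3 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $A(v)$ for the diagonal entries of $A$, and put $q=\tr(\sigma A)$. For every $\theta$, let $T_{A,\theta}=T_A$ be $A$ with all entries larger than $2^uq$ replaced by zero. This gives (a). Let $\sigma_A=\frac12\sigma+\frac12\sigma A/q$. Then $\log\frac{\sigma_A(v)}{\sigma(v)}$ is always at least $-1$, and it is at least $u-1$ when $A(v)>2^uq$.

In (b) we have $\sum_\tau A_\tau(v)=1$ on the support of $\rho$. So the left side equals
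\[
\sum_{\tau,v}\rho(v)A_\tau(v)\log\frac{\sigma_{A_\tau}(v)}{\sigma(v)}\ \ge\ u\sum_\tau\tr\big(\rho(A_\tau-T_{A_\tau})\big)-1 .
\]
The last sum is nonnegative and is at least $1-\sum_\tau r_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cl-low}]
Write $\kappa=\kc$. Choose a rational $\delta\in(0,1)$ with $(1-\delta)\kappa(\eps+5\delta)\ge\kappa(\eps)-\eta$, and put
\[
\chi=\frac\ell{ct},\qquad u=\lfloor(1-\delta)\log\chi\rfloor,\qquad\gamma=\delta^22^{-u}.
\]
The hypothesis gives $m\le t\log\chi$ and $\chi>2^b$. So by the choice of $b$ we may take $\chi$ as large as we need.

The server tracks the state $\rho$ of Lemma~\ref{lem:normal}, a guess $\sigma$ that starts at $2^{-m}I$, and a \emph{record} that starts empty. Write $q_\tau=\tr(\sigma A_\tau)$. Let $\pi^*$ be the lexicographically first strategy that maximizes $\tr(\sigma A_\pi)$ for the current $\sigma$. At each audit the server does the following.
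\begin{enumerate}
\item Call the following pairs $(B,\lambda)$ \emph{corrections}:
\[
(A_{\pi^*},-\delta)\qquad\text{and}\qquad\Big(\frac{T_{A_\tau,\theta}}{2^uq_\tau},\ \delta\Big)\quad\text{for }A_\tau\ne0,\ 0\le\theta<u .
\]
If one of them satisfies~\eqref{eq:useful}, update $\sigma$ by Lemma~\ref{lem:mw}, append the name of the correction to the record, and repeat this step. The name is a special symbol in the first case and $(\tau,\theta)$ in the second.
\item If this is the chosen audit, compress. The program $y$ contains the description of the protocol, $\delta$, $u$ and the record. It recomputes the history, $\sigma$ and $\pi^*$, and plays $\pi^*$.
\item Otherwise answer honestly. Append the transcript $\tau$ to the record, and replace $(\rho,\sigma)$ by $(\rho|A_\tau,\sigma_{A_\tau})$.
\end{enumerate}
Step 1 ends because each correction lowers $\Phi$ by at least $\gamma$. The program in Step 2 needs neither $x$ nor $\rho$.

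Consider the run in which Step 2 is always skipped. Let $R$ be the total number of corrections, and let $\eps_i$ be the value of $\tr(\rho A_{\pi^*})$ when Step 1 of audit $i$ ends. This is the conditional probability of passing if the server compresses at that moment. Since no correction then satisfies~\eqref{eq:useful}, we have
\begin{align}
\tr(\sigma A_{\pi^*})&\le\eps_i+2\delta,\label{eq:cal1}\\
\tr(\rho T_{A_\tau,\theta})&\le(1+\delta)\tr(\sigma T_{A_\tau,\theta})+\delta q_\tau\le(1+2\delta)q_\tau .\label{eq:cal2}
\end{align}
Let $\pi$ be the honest strategy for this audit. Apply Lemma~\ref{lem:cl}(b) to the accepted transcripts of $\pi$ with $A_\tau\ne0$, taking $r_\tau=(1+2\delta)q_\tau$. Their probabilities sum to $1$ because the honest server is always accepted. By~\eqref{eq:cal1} and the choice of $\pi^*$,
\[
\sum_\tau r_\tau=(1+2\delta)\tr(\sigma A_\pi)\le\eps_i+4\delta .
\]
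So Step 3 lowers $\Phi$ by at least $u\kappa(\eps_i+4\delta)-3$ in conditional expectation. The potential starts at $m$ and is never negative. Hence
\begin{equation}\label{eq:budget}
\gamma\,\E R+u\sum_{i=1}^t\E\,\kappa(\eps_i+4\delta)\le m+3t .
\end{equation}

The first term controls the length of $y$. By Markov's inequality, $R\le(m+3t)2^u/\delta^3$ with probability at least $1-\delta$. Each entry of the record takes at most $c+\lceil\log u\rceil+2\le4cu$ bits. In that event, at whichever audit the server compresses,
\[
|y|-d\le4cu(t+R)+O(u)=O\big(ct\,\chi^{1-\delta}\log^2\chi\big).
\]
For large $\chi$ this is less than $ct\chi=\ell$.

The second term controls the success probability. Put $\bar\eps=\frac1t\sum_i\E\eps_i$. The attack succeeds with probability at least $\bar\eps-\delta$. If this were at most $\eps$, then Jensen's inequality and~\eqref{eq:budget} would give
\[
m+3t\ge tu\,\kappa(\eps+5\delta)\ge(\kappa(\eps)-\eta)\,t\log\chi-t .
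\]
For $b\ge4$ this contradicts the hypothesis.
\end{proof}

\begin{remark}\label{rem:class}
The proof uses the bound $m$ only at the end of the pre-processing step, so memory that the user acquires later does not help her. Also, $\pi^*$ may be chosen from any computable class of strategies that contains the honest ones.
\end{remark}

\section{Quantum User Result}

\subsection{Bluffing in Superposition}

\begin{theorem}\label{thm:qu-up}
For every $\eps\in(0,1)$ and $\eta>0$ there is a constant $b$ such that the following holds whenever $c\ge b\log k$ and $1\le t\le k/c$. There is a $t$-audit protocol with a quantum user, verification guarantee $(\eps,C(x)-b\log k)$ and resource bound $(m,c)$, where
\[
m\le(\kq(\eps)+\eta)\,t\log\frac k{ct}+b(t+\log k).
\]
Each audit has a constant number of challenges, and the honest server stores only $x$.
\end{theorem}

\begin{proof}
Again assume that $\eps$ is rational. For a rational $\delta\in(0,\eps/3)$ put
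\[
a=\sqrt{\eps-3\delta},\qquad a'=\sqrt{1-a^2},\qquad\mu=\frac{1-a}{1+a}+\delta .
\]
Choose $\delta$ so that $\mu+2\delta\le\kq(\eps)+\eta$. Then choose a constant $J$ so large that
\begin{equation}\label{eq:J}
\frac{1-a}{1+a}\cdot\frac1J\sum_{j=1}^J\big(1-(-a)^j\big)^2<\mu .
\end{equation}
Let $H=H_{w,\delta/J}$ with $w=\lfloor c/(2J)\rfloor$, and let $W=\lceil\delta t\rceil$. We will fix an integer $M>W$ below.

The user keeps a \emph{pool} with state space $\bigoplus_{i=0}^M\mathrm{Sym}^i(\mathbb C^D)$, where $\mathrm{Sym}^i$ is the symmetric subspace of $i$ registers. Its dimension is $\binom{D+M}M$. The pool holds copies of
\[
\psi=\frac1{\sqrt n}\sum_{\beta\in[n]}\ket{\beta}\ket{\phi(H(x)_\beta)} .
\]
We denote the pool state $\psi^{\otimes(M-i)}$ by the monomial $z^i$. These states are orthonormal, and multiplication by $z$ means spending one copy. The pre-processing step is as follows.
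\begin{enumerate}
\item Choose and store $\phi$, with collision probability at most $\delta/J$.
\item Prepare the pool in the state $F(z)/\|F\|$, where $F(z)=(\frac{1+z}2)^W$ and $\|F\|$ is the Euclidean norm of its coefficients. Send $x$ to the server.
\end{enumerate}
The $W+1$ coefficients sum to $1$, so $\|F\|\ge(W+1)^{-1/2}$.

Each audit uses a new \emph{control} register with basis $\ket0,\dots,\ket J$, prepared in the state $J^{-1/2}\sum_{j=1}^J\ket j$. In round $j=1,\dots,J$ the user does the following.
\begin{enumerate}
\item Apply to the control the unitary $\ket j\mapsto a\ket j+a'\ket0$, $\ket0\mapsto a'\ket j-a\ket0$, which fixes the other basis vectors.
\item Controlled on $\ket0$, move the last register of the pool into a work register. Controlled on any other value, prepare the work register in the state $n^{-1/2}\sum_\beta\ket\beta\ket\bot$, where $\bot\notin\Gamma$. This is an isometry on nonempty pools.
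\item Measure $\beta$, send it, and receive $s\in\F_{2^w}$. The honest answer is $H(x)_\beta$.
\item Controlled on $\ket0$, exchange $\ket{\phi(s)}$ and $\ket\bot$ in the second half of the work register. Measure that half. If the outcome is not $\bot$, the audit is rejected.
\item Measure whether the pool is empty. If it is, the user is \emph{exhausted} and accepts from now on.
\end{enumerate}
After a rejection or exhaustion she skips the quantum steps and sends uniform challenges. At the end of the audit she discards the control and announces the verdict.

The honest server always produces the outcome $\bot$ in Step 4. For large $b$ the code exists and an audit uses $J(\lceil\log n\rceil+w)+1\le c$ bits.

\smallskip\noindent\emph{The state as a polynomial.}
Say that a round \emph{matches} if $\phi(s)=\phi(H(x)_\beta)$. Consider Steps 2--4 on the branch with outcomes $\beta$ and $\bot$. They multiply the whole state by $n^{-1/2}$. They also multiply the $\ket0$ component by $z$ if the round matches, and by $0$ if it does not. We may therefore drop the factors $n^{-1/2}$ and average over a sequence of independent uniform challenges.

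Fix this sequence and the server's coins. They determine, independently of $\phi$, all answers that the server gives as long as it is accepted. Fix $\phi$ as well. An audit whose set of matching rounds is $S\subseteq[J]$ leaves its control in a state $G_S(z)$, which is a polynomial with coefficients in $\mathbb C^{J+1}$. Let $\alpha_j(z)$ be the coefficient of $\ket0$ after Step 1 of round $j$. Then
\[
\alpha_1=\frac{a'}{\sqrt J},\qquad\alpha_{j+1}=\frac{a'}{\sqrt J}-a\,z\,\alpha_j\cdot\mathbf 1[j\in S].
\]
Step 1 is unitary, so for every complex $z$,
\begin{equation}\label{eq:norm}
\|G_S(z)\|^2=1+(|z|^2-1)\sum_{j\in S}|\alpha_j(z)|^2-\sum_{j\notin S}|\alpha_j(z)|^2 .
\end{equation}
In particular $\|G_S(z)\|\le1$ on the unit circle, and $\|G_\emptyset(z)\|^2=a^2$.

We keep the discarded controls as tensor factors. Without Step 5, the unrejected branch at any moment would be
\[
\Psi(z)=\frac{F(z)}{\|F\|}\,G_{S_1}(z)\otimes G_{S_2}(z)\otimes\cdots,
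\]
where the last factor may belong to an unfinished audit. Degrees never decrease. So after each round, the branch that is neither rejected nor exhausted is exactly the part of $\Psi$ of degree less than $M$.

\smallskip\noindent\emph{Exhaustion is unlikely, even after wrong answers.}
If rounds $1,\dots,j-1$ of an audit all match, then
\[
\alpha_j(1)=\frac{a'}{\sqrt J}\cdot\frac{1-(-a)^j}{1+a}\ne0 .
\]
For $S=[J]$, this and~\eqref{eq:J} give $\sum_j|\alpha_j(1)|^2<\mu$. For $S\ne[J]$, the first round outside $S$ gives $\|G_S(1)\|<1$. There are only $2^J$ sets $S$. By~\eqref{eq:norm} and continuity, there is a constant $\nu>0$ such that
\[
\|G_S(z)\|\le|z|^\mu\qquad\text{for all }S,\text{ whenever }|z|\ge1\text{ and }|z-1|<\nu .
\]
Choose a constant $r>1$ with $\frac{1+r^2}2-\frac{\nu^2}4\le r^{-2J/\delta}$. We claim that at every moment
\begin{equation}\label{eq:circle}
\|\Psi(z)\|\le\sqrt{W+1}\;r^{W+\mu t+J}\qquad\text{for }|z|=r .
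\end{equation}
On this circle one round multiplies the norm by at most $r$. Suppose first that $|z-1|<\nu$. Then $|F(z)|\le r^W$, each finished audit contributes at most $r^\mu$, and an unfinished one contributes at most $r^J$. Suppose instead that $|z-1|\ge\nu$. Then $|\frac{1+z}2|^2=\frac{1+r^2}2-\frac{|1-z|^2}4\le r^{-2J/\delta}$. So $|F(z)|\le r^{-Jt}$, which cancels the growth in all $Jt$ rounds. This proves~\eqref{eq:circle}.

The probability of becoming exhausted in a given round is at most the squared norm of the coefficient of $z^{M-1}$ in $\Psi$ before that round. By Cauchy's estimate and~\eqref{eq:circle}, the total probability of exhaustion is at most
\[
Jt\,(W+1)\,r^{2(W+\mu t+J+1-M)} .
\]
Let $M>W$ be the least integer that makes this at most $\delta$. Then
\[
M=W+\mu t+O(\log(2t))\le(\mu+2\delta)t+O(1).
\]
Between audits the user keeps the pool, the key of $\phi$ and $O(1)$ flags. So~\eqref{eq:count} gives the storage bound.

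\smallskip\noindent\emph{The guarantee.}
Suppose the server compresses to $|y|<C(x)-b\log k$ at audit $i$. Apply Lemma~\ref{lem:kolm} to each of the $J$ rounds. The probability that such a compression occurs and some answer in audit $i$ is correct is at most $\delta$. The answers are independent of $\phi$, so the probability that some wrong answer in audit $i$ matches is also at most $\delta$.

Outside these two events $S_i=\emptyset$. Then at the end of audit $i$ we have $\|\Psi(z)\|^2\le a^2$ on the unit circle. By Parseval's identity, the server survives with an unexhausted user with probability at most $a^2$. Adding the probability of exhaustion gives $a^2+3\delta=\eps$.
\end{proof}

\subsection{Matching Lower Bound}\label{sec:qu-low}

\begin{theorem}\label{thm:qu-low}
For every $\eps\in(0,1)$ and $0<\eta<\kq(\eps)$ there is a constant $b$ such that the conclusion of Theorem~\ref{thm:cl-low} holds for every $t$-audit protocol with a quantum user, resource bound $(m,c)$ and description length $d$, whenever
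\[
m<(\kq(\eps)-\eta)\,t\log\frac{\ell}{ct}-bt .
\]
\end{theorem}

We need a replacement for Lemma~\ref{lem:cl}. It is no longer enough to cut off the large eigenvalues of $A$. An outcome can be very unlikely and yet reveal nothing, as when a known pure state is measured. We will instead keep the part of $A^{1/2}$ that leaves the size of the guess's eigenvalues roughly unchanged.

\begin{lemma}\label{lem:qu}
Lemma~\ref{lem:cl} holds for arbitrary, not necessarily diagonal, matrices with $\kappa=\kq$. Moreover, in (b) the argument $\sum_\tau r_\tau$ of $\kq$ may be replaced by $\big(\sum_\tau\sqrt{p_\tau r_\tau}\big)^2$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz $(\sum_\tau\sqrt{p_\tau r_\tau})^2\le\sum_\tau r_\tau$, so it suffices to prove the second form of (b).

\smallskip\noindent\emph{The new guess.}
Put $K=A^{1/2}$, $q=\tr(\sigma A)$ and $\omega=K\sigma K/q$. For an integer $j$, let $X_j$ be the span of the eigenvectors of $\sigma$ with eigenvalue at least $2^{-j}$. Define $Y_j$ in the same way from $\omega$, and let
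\[
Z_j=X_j+KX_j+Y_j .
\]
The spaces $X_j$ and $Z_j$ increase with $j$. They are zero for $j<0$ and are the whole space for large $j$. Let $N$ be the Hermitian matrix that acts as the integer $j$ on $X_j\cap X_{j-1}^\perp$. Define $N_A$ in the same way from the $Z_j$.

Since $\sigma$ has trace $1$, we have $\sum_{j\ge0}2^{-j-1}\dim X_j\le1$, and likewise for the $Y_j$. Hence $\tr2^{-N_A}=\sum_{j\ge0}2^{-j-1}\dim Z_j\le3$. Set $\sigma_A=2^{-N_A}/\tr2^{-N_A}$. Then
\begin{equation}\label{eq:round}
-\log\sigma\succeq N-I,\qquad-\log\sigma_A\preceq N_A+2I .
\end{equation}

\smallskip\noindent\emph{The matrices $T_{A,\theta}$.}
Fix $\theta\in\{0,\dots,u-1\}$. Group the eigenvalues into bands of width $u$ by setting
\[
\Lambda=\Big\lfloor\frac{N+\theta I}u\Big\rfloor,\qquad\Lambda_A=\Big\lfloor\frac{N_A+\theta I}u\Big\rfloor .
\]
Let $P_i$ and $Q_i$ be the projections onto the eigenspaces of $\Lambda$ and $\Lambda_A$ for the eigenvalue $i$. Define
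\[
L=\sum_iQ_iKP_i,\qquad T_{A,\theta}=L^\dagger L=\sum_iP_iKQ_iKP_i .
\]
All these matrices have algebraic entries and can be computed exactly.

The $P_i$ commute with $\sigma$, so $\tr(\sigma T_{A,\theta})\le\sum_i\tr(\sigma P_iAP_i)=q$. Now fix $i$ and put $j=iu-\theta-1$. The range of $P_i$ lies in $X_{j+u}$, so $P_i\preceq2^{j+u}\sigma$. The range of $Q_i$ is orthogonal to $Z_j\supseteq Y_j$, so $Q_i\omega Q_i\preceq2^{-j}I$. Therefore
\[
Q_iKP_iKQ_i\preceq2^{j+u}q\,Q_i\omega Q_i\preceq2^uq\,I .
\]
Thus $\|Q_iKP_i\|^2\le2^uq$. Since $T_{A,\theta}$ is block diagonal with respect to the $P_i$, this proves (a). We also have $KX_{j+u}\subseteq Z_{j+u}$, which gives
\begin{equation}\label{eq:tri}
Q_{i'}KP_i=0\qquad\text{for }i'>i .
\end{equation}

\smallskip\noindent\emph{The polynomial.}
In the setting of (b), a subscript $\tau$ marks the objects built from $A_\tau$. Let $\langle X,Y\rangle=\tr(X^\dagger Y)$, and define
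\[
g(z)=\sum_\tau\big\langle K_\tau\rho^{1/2},\ z^{-\Lambda_\tau}K_\tau z^\Lambda\rho^{1/2}\big\rangle
=\sum_\tau\sum_{i,i'}z^{i-i'}\tr(\rho K_\tau Q_{\tau,i'}K_\tau P_i).
\]
By~\eqref{eq:tri} no negative power occurs, so $g$ is a polynomial. It has the following properties.
\begin{enumerate}
\item $g(1)=\sum_\tau p_\tau=1$.
\item For $|z|=1$ the matrices $z^\Lambda$ and $z^{-\Lambda_\tau}$ are unitary. Cauchy--Schwarz gives
\[
|g(z)|^2\le\Big(\sum_\tau p_\tau\Big)\sum_\tau\tr(A_\tau z^\Lambda\rho z^{-\Lambda})\le1 .
\]
By the maximum principle $|g|\le1$ on the unit disk.
\item $g(0)=\sum_\tau\langle K_\tau\rho^{1/2},L_\tau\rho^{1/2}\rangle$, so $|g(0)|\le\sum_\tau\sqrt{p_\tau r_\tau}$.
\item The matrix $I-\sum_\tau A_\tau$ is positive semidefinite and has trace zero against $\rho$. Hence $\rho\sum_\tau A_\tau=\rho$, and
\[
g'(1)=\tr(\rho\Lambda)-\sum_\tau\tr(K_\tau\rho K_\tau\Lambda_\tau).
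\]
In particular $g'(1)$ is real.
\end{enumerate}
Put $a=|g(0)|$. The Schwarz--Pick lemma gives $|g(s)|\le\frac{a+s}{1+as}$ for $0<s<1$. So
\[
g'(1)=\lim_{s\uparrow1}\frac{1-\operatorname{Re}g(s)}{1-s}\ \ge\ \lim_{s\uparrow1}\frac{1-a}{1+as}=\kq(a^2)\ \ge\ \kq\Big(\big(\textstyle\sum_\tau\sqrt{p_\tau r_\tau}\big)^2\Big).
\]
Now sum over $\theta$, using $\sum_{\theta=0}^{u-1}\lfloor(j+\theta)/u\rfloor=j$ for integers $j$. We get
\[
\tr(\rho N)-\sum_\tau\tr(K_\tau\rho K_\tau N_\tau)\ \ge\ u\,\kq\Big(\big(\textstyle\sum_\tau\sqrt{p_\tau r_\tau}\big)^2\Big).
\]
By~\eqref{eq:round}, the left side of (b) is at least the left side here minus $3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qu-low}]
Repeat the proof of Theorem~\ref{thm:cl-low} with $\kappa=\kq$, using Lemma~\ref{lem:qu} in place of Lemma~\ref{lem:cl}. Lemmas~\ref{lem:normal} and~\ref{lem:mw} were proved for general matrices. The only properties of $\kappa$ that were used are that it is continuous, convex, nonincreasing and between $0$ and $1$.
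\end{proof}

\begin{remark}\label{rem:alarm}
A weaker form of the attack survives false alarms. Suppose that audits continue after a rejection, and that each one accepts the honest server with probability at least $\alpha$. Then for every $\xi>0$ there is a constant $\chi_0$ such that, if $m\le t$ and $\ell\ge\chi_0ct$, the attack compresses to fewer than $\ell+d$ bits and passes its chosen audit with probability at least $\alpha-\xi$.
\end{remark}

\begin{proof}
Apply Lemma~\ref{lem:qu} to all transcripts of the honest strategy $\pi$, accepted or not. In audit $i$ put $\Delta_i=\max\{0,\tr(\rho A_\pi)-\eps_i-2\delta\}$. Complete $(q_\tau)$ to a probability distribution by adding one extra point. By~\eqref{eq:cal1} it has total variation distance at least $\Delta_i$ from $(p_\tau)$. Hence $(\sum_\tau\sqrt{p_\tau q_\tau})^2\le1-\Delta_i^2$.

Since $\kq(s)\ge(1-s)/4$, inequality~\eqref{eq:cal2} shows that Step 3 lowers $\Phi$ in expectation by at least $\frac u4\max\{0,\Delta_i^2-2\delta\}-3$. So the bound on $R$ is unchanged, and $\frac1t\sum_i\E\Delta_i^2\le2\delta+16/u$. The attack therefore succeeds with probability at least $\alpha-3\delta-\sqrt{2\delta+16/u}$. Take $\delta$ small and then $\chi_0$ large.
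\end{proof}

\section{Corollaries}

\subsection{Optimal Repeated Enforcement}

Fix $\eps\in(0,1)$. Let $m_{\rm cl}$ and $m_{\rm qu}$ be the least storage of a classical and of a quantum user over all $t$-audit protocols with communication $c$, description length at most $k/4$, and verification guarantee $(\eps,C(x)-\log^2k)$.

\begin{corollary}\label{cor:price}
Suppose that $c/\log k$, $k/(ct)$ and $t\log\frac k{ct}/\log k$ all tend to infinity with $k$. Then
\[
m_{\rm cl}=(1-\eps+o(1))\,t\log\frac k{ct},\qquad
m_{\rm qu}=\Big(\frac{1-\sqrt\eps}{1+\sqrt\eps}+o(1)\Big)\,t\log\frac k{ct}.
\]
\end{corollary}

\begin{proof}
Fix a small $\eta>0$. For large $k$, the protocols of Theorems~\ref{thm:cl-up} and~\ref{thm:qu-up} qualify. For the lower bounds, take $x$ with $C(x)\ge k$ and apply Theorems~\ref{thm:cl-low} and~\ref{thm:qu-low} with $\ell=k/2$. Here $\ell+d\le C(x)-\log^2k$ for large $k$. The terms $O(t+\log k)$ are of lower order, and $\eta$ was arbitrary.
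\end{proof}

When $t$ reaches $k/c$ the cost stops growing. For classical users this kind of trade-off is familiar~\cite{BEGKN94,NR09,ADH+20}.

\begin{corollary}
There is a constant $b$ such that, for large $k$, $b\log k\le c\le k$ and every $t\ge k/c$,
\[
\Big\lfloor\frac{k}{bc}\Big\rfloor\le m_{\rm qu}\le m_{\rm cl}\le b\Big(\frac kc+\log k\Big).
\]
\end{corollary}

\begin{proof}
For the upper bound, take $\delta\le\eps/2$ and $w=\lfloor c/2\rfloor$. Store $\phi(H(x)_\beta)$ for all $n=O(k/c)$ positions, and check a fresh uniform position in every audit. As in Theorem~\ref{thm:cl-up}, the error is at most $2\delta$.

For the lower bound, assume $t'=\lfloor k/(bc)\rfloor\ge1$ and keep only the first $t'$ audits. This adds $O(\log k)$ to $d$. Apply Theorem~\ref{thm:qu-low} to an $x$ with $C(x)\ge k$, with $\ell=k/2$ and $\eta=\kq(\eps)/2$. Since $\ell/(ct')\ge b/2$, it gives $m\ge t'$ when $b$ is large.
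\end{proof}

\subsection{Memory Checking}\label{sec:mc}

An online memory checker~\cite{BEGKN94} stores $x\in\{0,1\}^k$ by writing a classical string to a public memory. We let it keep $m\ge1$ private qubits, with algebraic amplitudes as before. On a request $j\in[k]$ it exchanges at most $c$ classical bits with the public memory, addresses included, and outputs a bit or an alarm. We require two things.
\begin{itemize}
\item[(i)] If the public memory is left alone, each request $j$ is answered with $x_j$ with probability at least $4/5$.
\item[(ii)] Consider an adversary who chooses the requests, sees the traffic and the outputs, and rewrites the public memory between requests. It causes a wrong bit to be output with probability at most $1/5$.
\end{itemize}

\begin{corollary}\label{cor:mc}
Every such checker that supports $m$ requests satisfies $m(c+\log k)=\Omega(k)$.
\end{corollary}

\begin{proof}
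Turn a request into an audit as follows. The user announces a uniform $j$, and the server claims a value for $x_j$. The user then runs the checker and accepts if its output equals the claim. This takes $c'=c+\lceil\log k\rceil+2$ bits. By Remark~\ref{rem:class} we may restrict to strategies that consist of a claimed string $x'$ and a content of the public memory. An adversary as in (ii) can carry out the resulting attack, drawing each $j$ itself.

Apply Remark~\ref{rem:alarm} with $t=m$, $\alpha=4/5$, $\xi=0.02$ and $\ell=\chi_0c'm$. With probability at least $0.78$, the record is shorter than $\ell$ bits and the checker outputs $x'_j$. Such records yield at most $2^{\ell+1}$ strings $x'$, and this set of strings does not depend on $x$.

Suppose $\ell+1\le k/200$. By Hoeffding's inequality, a uniform $x$ agrees with a given string in more than $0.55k$ positions with probability at most $e^{-k/200}$. So some $x$ agrees with every string in the set in at most $0.55k$ positions. For this $x$ the checker outputs a wrong bit with probability at least $0.78-0.55>1/5$, contradicting (ii). Hence $\chi_0c'm+1>k/200$.
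\end{proof}

\appendix
\section{Tables}\label{app:tables}

\begin{table}[h]
\centering
\caption{User storage for $t$ audits with constant error and no cryptographic assumptions. The second row is what the learning argument of~\cite{NR09} gives for $t$ checks. The last two rows hold in the range of Corollary~\ref{cor:price}.}
\smallskip
\begin{tabular}{llll}
\toprule
\textit{Source} & \textit{User} & \textit{Kind of bound} & \textit{Storage}\\
\midrule
\cite{HKRU11} & classical & upper & $t(\log k+O(1))$\\
\cite{NR09} & classical & lower (authenticators) & $\Omega(\min\{t,k/c\})$\\
Theorems~\ref{thm:cl-up}, \ref{thm:cl-low} & classical & upper and lower & $(1-\eps+o(1))\,t\log\frac k{ct}$\\[2pt]
Theorems~\ref{thm:qu-up}, \ref{thm:qu-low} & quantum & upper and lower & $\big(\frac{1-\sqrt\eps}{1+\sqrt\eps}+o(1)\big)\,t\log\frac k{ct}$\\
\bottomrule
\end{tabular}
\end{table}

Earlier unconditional results fall into two groups. Among those for \emph{classical users}, Dodis, Vadhan and Wichs~\cite{DVW09} built bounded-use proofs of retrievability from precomputed challenges, with storage linear in the number of uses. Naor and Rothblum~\cite{NR09} proved that private storage times query complexity is $\Omega(k)$ for authenticators and online memory checkers. Paterson, Stinson and Upadhyay~\cite{PSU13} proved a related storage and communication bound for keyed proofs of retrievability. These lower bounds are aimed at unbounded use, and they do not contain the factor $\log\frac k{ct}$.

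Among those for \emph{quantum users}, Gavinsky, Regev and de Wolf~\cite{GRW08} showed that a single equality test with one quantum and one classical message needs $\Omega(\sqrt{k/\log k})$ communication. Van Dam and Yuan~\cite{DY09} observed that this does not directly give a bound for repeated checks. Their own checker sends quantum messages, and so lies outside our model. The impersonation attack of Qian and Zhandry~\cite{QZ26} handles repeated classical conversations with evolving quantum secrets, and is the closest predecessor of Theorem~\ref{thm:qu-low} and Corollary~\ref{cor:mc}. It shows that such a secret wears out. Theorems~\ref{thm:qu-up} and~\ref{thm:qu-low} give the rate at which it does so in storage enforcement.

\end{document}
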